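\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\dtv}{d_{\rm tv}}
\newcommand{\dist}{\operatorname{dist}}

\title{Hidden heterogeneity in multiple sample paths of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transition matrix estimated from many pooled sample paths describes a typical path only if the underlying chains are similar. We ask whether this similarity can be verified. If the paths look like paths of one Markov chain $P$, and a fraction $\delta$ of them may be corrupted, how far from $P$ can the individual chains be? For reversible $P$ with nonzero entries bounded from below, we prove nonasymptotic bounds which determine this hidden heterogeneity exactly in the limit of large state spaces, small $\delta$, and long paths. The limit vanishes if and only if the random walk $P$ has zero speed. We also show that four steps expose all heterogeneity when $\delta$ is small compared with the least stationary probability, or when the walk has dimension at most four. Both thresholds are sharp. On a random $d$-regular graph with $n$ vertices and $\delta=n^{-a}$, the hidden heterogeneity jumps from $2(d-2)/d$ to zero at $a=1$. The results give confidence bounds for heterogeneity, and matching impossibility statements, without assumptions on the number of distinct chains or their mixing times.
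\end{abstract}

\section{Introduction}

Longitudinal data often consist of many short trajectories, one for each individual. A standard analysis pools all transitions and fits a single Markov chain \cite{AG}. When every individual follows the same chain, the accuracy of the fit is well understood, also for large state spaces \cite{WK,Agnostic}.

Individuals usually differ, however. Leskel\"a and Dreveton \cite{LD} let each of $M$ paths of length $T$ have its own transition matrix $P_m$, and allow some paths to be corrupted. They bound the distance from the pooled estimator to a target $P$ in terms of the deviations $P_m-P$. These deviations are not observed, and one short path cannot estimate them. This leads to a converse question: \emph{if the pooled paths fit a single chain $P$, must the individual chains be close to $P$?} For independent coin tosses the answer is yes, because differences between coins create correlation between two tosses. A Markov chain, in contrast, need not use any row of its transition matrix twice.

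We answer the question for random walks on weighted graphs of bounded degree, and find that the answer depends on the geometry of the graph. The heterogeneity that can hide in long paths equals the limiting mean distance between the personalised PageRank vectors of adjacent states. It is at least twice the speed of the walk, and it vanishes when the speed does. Thus homogeneity can be verified on a slowly mixing cycle, while on a large random regular graph an arbitrarily small fixed fraction of corrupted paths makes this impossible. For paths of bounded length we find two further thresholds, one in the corrupted fraction and one in the dimension.

The use of repeated transitions to reveal heterogeneity goes back to the mover--stayer model \cite{BKM}; see \cite{BC} for general two-state populations. The law of an infinite path determines the mixing measure for recurrent chains \cite{DF} and for walks on the half-line \cite{ER}. Finite mixtures can be learned under rank or separation conditions \cite{GKV,KTT}. The preprint \cite{Multiplex} studies hidden layers that imitate one random walk by switching along the path. In our setting each path keeps its matrix, the mixture is arbitrary, and the issue is stability uniformly in the state space. We know of no earlier treatment of this problem. Our constructions build on the classical decomposition of a transient walk into Doob transforms \cite{Doob}, which we turn into stationary chains on a finite set. The comparison with speed uses the entropy method \cite{KV,Varopoulos,BenCur}.

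Section~\ref{sec:model} defines hidden heterogeneity and Section~\ref{sec:main} states the general results. Section~\ref{sec:sharp} establishes two phase transitions, and Section~\ref{sec:concl} discusses limitations. The proofs are in Appendix~\ref{sec:proofs}.

\section{Model description}\label{sec:model}

Let $\Omega$ be a finite set. We consider a data matrix $(X_{m,t})$, with $1\le m\le M$ and $0\le t\le T$, whose rows are independent stationary Markov chains on $\Omega$. Row $m$ has transition matrix $P_m$ and stationary distribution $\pi_m$.

An \emph{ensemble} is a random pair $(Q,\rho)$ consisting of a stochastic matrix $Q$ on $\Omega$ and a distribution $\rho$ with $\rho Q=\rho$. The data matrix corresponds to the ensemble $(P_m,\pi_m)$ with $m$ uniformly random. Members of an ensemble need not be reversible, sparse, or rapidly mixing. The \emph{pooled path law} is
\[
L_T(x_0,\dots,x_T)=\E\big[\rho_{x_0}Q_{x_0,x_1}\cdots Q_{x_{T-1},x_T}\big].
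\]
The target is an irreducible stochastic matrix $P$ with stationary distribution $\pi$ and stationary path law $L_T^P$. We measure heterogeneity by
\begin{equation}\label{eq:Delta}
\Delta=\E\sum_i\rho_i\,\|Q_{i,:}-P_{i,:}\|_1\in[0,2].
\end{equation}
The weights $\rho_i$ discount states that a chain rarely visits. For a data matrix, $\Delta$ is at most the parameter $\Delta_1=\frac1M\sum_m\max_i\|P_m(i,:)-P(i,:)\|_1$ of \cite{LD}, so all our lower bounds apply to $\Delta_1$ too. The \emph{hidden heterogeneity} of $P$ is
\[
\cH_P(T,\delta)=\sup\big\{\Delta:\ \dtv(L_T,L_T^P)\le\delta\big\},
\]
where the supremum is over all ensembles. It is nonincreasing in $T$ and nondecreasing in $\delta$.

For $0<p\le\frac12$, we call $P$ \emph{$p$-elliptic} if it is irreducible and reversible and its nonzero entries are at least $p$. We then write $i\sim j$ when $P_{i,j}>0$, and denote the graph distance by $\dist$. Every state has at most $1/p$ neighbours.

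\section{Main results}\label{sec:main}

Section~\ref{sec:nonas} bounds the hidden heterogeneity, Section~\ref{sec:conf} gives its statistical meaning, and Section~\ref{sec:large} computes its large-scale limit.

\subsection{Nonasymptotic bounds}\label{sec:nonas}

For $0<\lambda<1$, let $R=\lambda\sum_{t\ge0}(1-\lambda)^tP^t$. The rows of $R$ are the personalised PageRank vectors of $P$. Define
\[
\Theta_P(\lambda)=\sum_{i,j}\pi_iP_{i,j}\,\|R_{j,:}-R_{i,:}\|_1 .
\]
This measures how much one step affects the position of the walk about $1/\lambda$ steps later.

\begin{theorem}\label{the:main}
Let $0<\lambda<1$.
\begin{enumerate}
\item[(i)] For every irreducible $P$ and every $T\ge1$,
\[
\cH_P(T,\lambda T)\ge\Theta_P(\lambda)-2\lambda .
\]
\item[(ii)] For every $p$-elliptic $P$, all integers $r\ge1$ and $T\ge4r$, and all $\delta\ge0$,
\[
\cH_P(T,\delta)\le\Theta_P(\lambda)+4e^{-\lambda r}+24\,p^{-3r}\sqrt\delta .
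\]
\end{enumerate}
\end{theorem}

In the ensemble behind (i), each chain has its own origin and destination. It follows $P$ conditioned to stop at the destination, and then restarts from the origin. These chains are irreducible, and they are aperiodic if $P$ is, as required in \cite{LD}.

The next bound uses only four steps. It involves $\pi_{\min}=\min_i\pi_i$ and the return probabilities, through
\[
B_k=\min_i\sum_{s,t=0}^{k-1}(P^{s+t})_{i,i}.
\]

\begin{theorem}\label{the:four}
For every $p$-elliptic $P$, every integer $k\ge1$, and all $\delta\ge0$,
\begin{equation}\label{eq:bubble}
\cH_P(4,\delta)^2\le\frac{32}{p}\bigg(\delta+\frac{1+2kp^{-2}\sqrt\delta}{\sqrt{B_k}}\bigg).
\end{equation}
In particular,
\begin{equation}\label{eq:pimin}
\cH_P(4,\delta)\le10\,p^{-3/2}\,(\delta/\pi_{\min})^{1/4}.
\end{equation}
Moreover, every ensemble of reversible chains satisfies $\Delta^2\le\frac{32}{p}\,\dtv(L_2,L_2^P)$.
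\end{theorem}

Hence $\cH_P(4,0)=0$: no heterogeneous ensemble imitates $P$ exactly for four steps. Theorem~\ref{the:main} shows that this identifiability can be very unstable. By the last statement, the instability requires nonreversible individuals, although the target is reversible.

\begin{example}[Cycle]
Consider the lazy walk on a cycle used in the experiments of \cite{LD}, with jump probability $\gamma\le\frac12$. Its return probabilities are at least $c(t+1)^{-1/2}$, so $B_k\ge c'k^{3/2}$. Choosing $k=\lceil\delta^{-1/2}\rceil$ gives $\cH_P(4,\delta)\le C_\gamma\delta^{3/16}$ for all cycle lengths.

Two steps do not suffice in general. For the simple walk on a cycle, mix the two deterministic rotations, each with weight $\frac14$, and the oscillation across a uniformly random edge, with weight $\frac12$. Then $L_2=L_2^P$ and $\Delta=1$.
\end{example}

\begin{example}[Complete graph]\label{exa:complete}
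The dependence on $p$ cannot be removed. If $P_{i,j}=1/n$ on $n>T$ states, then $\Theta_P(\lambda)\le2\lambda$. Yet the ensemble of uniformly random cyclic permutations has $\Delta=2-2/n$ and $\dtv(L_T,L_T^P)\le T(T+1)/(2n)$.
\end{example}

\subsection{Confidence bounds under corrupted rows}\label{sec:conf}

Suppose that a possibly randomised adversary inspects the data matrix and overwrites at most $M_1$ rows. Let $\hat L_T$ be the empirical distribution of the observed rows. Write $\Delta(P)$ for the heterogeneity \eqref{eq:Delta} of the $M$ original chains around $P$.

\begin{theorem}\label{the:conf}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] With probability at least $1-\varepsilon$, the bound $\Delta(P)\le\cH_P(T,\hat\delta)$ holds simultaneously for all $p$-elliptic $P$, where
\[
\hat\delta=\dtv(\hat L_T,L_T^P)+\frac{M_1}{M}+\sqrt{\frac{|\Omega|p^{-T}}{M}}+\sqrt{\frac{\log(1/\varepsilon)}{2M}} .
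\]
\item[(ii)] Fix an irreducible $P$. Let $U$ be a statistic with $\pr(\Delta(P)\le U)\ge1-\varepsilon$ for all choices of the chains and the adversary. If $M_1\ge2\delta M$, then on uncorrupted data with all $P_m=P$,
\[
\pr\big(U\ge\cH_P(T,\delta)-s\big)\ge1-\varepsilon-e^{-\delta M/3}-e^{-Ms^2/8}\qquad\text{for all }s>0 .
\]
For $M_1=0$ and any $\delta$, the same holds with $\delta M$ in place of $e^{-\delta M/3}$.
\end{enumerate}
\end{theorem}

In (i) the matrix $P$ may be fitted to the data, and Theorems~\ref{the:main} and~\ref{the:four} make the bound explicit. Part (ii) shows that even on ideal data no valid method reports much less than the hidden heterogeneity.

\subsection{Large-scale regimes}\label{sec:large}

Let $\Omega$ and $P$ depend on a scale parameter $\nu\to\infty$, with $P$ being $p$-elliptic for a fixed $p$. The heterogeneity that survives an arbitrarily small corrupted fraction is
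\[
\cH^*(T)=\lim_{\delta\downarrow0}\limsup_{\nu\to\infty}\cH_P(T,\delta).
\]
The \emph{speed} of the sequence is
\[
v=\limsup_{\lambda\downarrow0}\limsup_{\nu\to\infty}v_P(\lambda),
\qquad
v_P(\lambda)=\lambda\sum_{i,z}\pi_iR_{i,z}\dist(i,z).
\]

\begin{corollary}[Speed criterion]\label{cor:speed}
The limit $\theta=\lim_{\lambda\downarrow0}\limsup_{\nu\to\infty}\Theta_P(\lambda)$ exists, and $\cH^*(T)$ decreases to $\theta$ as $T\to\infty$. Furthermore,
\[
2v\le\theta\le\sqrt{2v\log(2/p)} .
\]
In particular, $\cH^*(T)\to0$ if and only if $v=0$.
\end{corollary}

For simple random walks on graphs that converge locally to a Cayley graph, $v$ is the usual speed of the limiting walk. It vanishes exactly when all bounded harmonic functions on the Cayley graph are constant \cite{KV,Varopoulos}. In this case, homogeneity is robustly verifiable from long paths precisely when the limit has the Liouville property.

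\section{Two phase transitions}\label{sec:sharp}

We now show that both conditions suggested by Theorem~\ref{the:four} are sharp.

\paragraph{Effect of the corrupted fraction.}
By \eqref{eq:pimin}, nothing hides when $\delta\ll\pi_{\min}$. The same ratio governs the corruption term in the estimation bound \cite[Theorem~3.5]{LD}. On random regular graphs, the largest possible heterogeneity hides as soon as $\delta$ exceeds $\pi_{\min}$ by a polylogarithmic factor.

\begin{theorem}\label{the:rrg}
Fix $d\ge3$, and let $P$ be the simple random walk on a uniformly random $d$-regular graph with $n$ vertices. With probability tending to one,
\begin{equation}\label{eq:rrg}
\cH_P(T,\delta_T)\ge\frac{2(d-2)}{d}-\delta_T
\quad\text{for all }T\ge1,
\qquad\text{where }\delta_T=\frac{T^2(\log n)^{11}}{n}.
\end{equation}
For every fixed $T\ge4$, in probability,
\[
\cH_P(T,n^{-a})\to
\begin{cases}
2(d-2)/d,&0<a<1,\\
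0,&a>1.
\end{cases}
\]
\end{theorem}

By Theorem~\ref{the:conf}(ii), this heterogeneity cannot be excluded even in the absence of corruption when $1\ll M\ll n/(T^2\log^{11}n)$.

\paragraph{Effect of dimension.}
For a $D$-dimensional lattice, $B_k$ diverges exactly when $D\le4$. To test this threshold, take the $D$-dimensional honeycomb torus with $n\ge3$. Its vertices are the points of $(\mathbb Z/n\mathbb Z)^{D+1}$ with coordinate sum $0$ or $1$, and each $x$ with sum $0$ is joined to $x+e_1,\dots,x+e_{D+1}$.

\begin{theorem}\label{the:dim}
Fix $D\ge1$ and $4\le T\le l$. Let $P$ be the simple random walk on the honeycomb torus with every edge subdivided into $l$ edges, and let $n\to\infty$. Then $\cH^*(T)>0$ if and only if $D\ge5$.
\end{theorem}

These walks have zero speed. So from dimension five onwards, long paths still expose heterogeneity, but no path length works for all lattices. In both theorems the hiding chains use only transitions that $P$ allows.

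\section{Conclusions}\label{sec:concl}

A good fit of one Markov chain to pooled paths need not mean that the individuals follow that chain. For elliptic reversible targets we determined how large the discrepancy can be, and related it to the speed of the walk, its dimension, and its least stationary probability.

Several questions remain. We do not claim that the powers of $\delta$ and $p$ in the finite bounds are optimal. The hiding chains may mix slowly, and a common lower bound on their pseudo-spectral gaps could reduce what can hide. Finally, our upper bounds do not cover nonreversible targets, and Example~\ref{exa:complete} shows that dense targets need a different criterion.

\appendix
\section{Proofs}\label{sec:proofs}

Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:loops} and~\ref{sec:covers} develop the tools for upper and lower bounds. Section~\ref{sec:mainproofs} proves the stated results, using two auxiliary lemmas from Section~\ref{sec:aux}.

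\subsection{Notation}\label{sec:notation}

A path $\alpha=(x_0,\dots,x_s)$ has length $s$ and weight $P(\alpha)=\prod_{t=1}^sP_{x_{t-1},x_t}$. It is \emph{admissible} if $P(\alpha)>0$, and \emph{closed} if $x_s=x_0$. Concatenation is denoted by juxtaposition. For admissible paths, the random likelihood ratio $\ell(\alpha)=Q(\alpha)/P(\alpha)$ is multiplicative under concatenation. A \emph{backtrack} is a subpath $(x,y,x)$, and erasing it replaces it by $(x)$.

We write $L(\alpha)=L_s(\alpha)$, $L^P(\alpha)=L^P_s(\alpha)$, and $Z=L-L^P$. If $\dtv(L_T,L_T^P)\le\delta$, then
\begin{equation}\label{eq:Z}
\Big|\sum_{\alpha\in\Omega^{s+1}}f(\alpha)Z(\alpha)\Big|\le\delta
\qquad\text{for all }s\le T\text{ and }f\colon\Omega^{s+1}\to[0,1].
\end{equation}
The upper bounds are trivial for $\delta>1$, so we assume $\delta\le1$ in their proofs. The symbol $1\pm c$ stands for a number in $[1-c,1+c]$.

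\subsection{Likelihood ratios along closed paths}\label{sec:loops}

In this subsection $P$ is $p$-elliptic and $\dtv(L_T,L_T^P)\le\delta$. A closed path can be traversed twice, which makes the second moment of its weight observable.

\begin{lemma}\label{lem:loops}
If $2s\le T$, then
\[
\sum_c\E\big[\rho_{c_0}(\ell(c)-1)^2\big]\le4p^{-2s}\delta,
\]
where the sum is over all admissible closed paths $c=(c_0,\dots,c_s)$ of length $s$.
\end{lemma}

\begin{proof}
Expanding the square gives
\[
\E\big[\rho_{c_0}(\ell(c)-1)^2\big]=\frac{Z(cc)}{P(c)^2}-\frac{2Z(c)}{P(c)}+Z(c_0).
\]
We have $P(c)\ge p^s$, and at most $p^{-s}$ admissible paths of length $s$ start at any state. By \eqref{eq:Z}, the sum is at most $(p^{-2s}+2p^{-s}+p^{-s})\delta$.
\end{proof}

It follows that the likelihood ratio of a path is nearly a function of its endpoints. For $\dist(i,z)\le r$, let $K_{i,z}$ be the minimum of $\ell(\alpha)$ over admissible paths from $i$ to $z$ of length at most $r$.

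\begin{proposition}\label{pro:ends}
If $T\ge4r\ge4$, then the numbers $\beta_i=\max_{z:\dist(i,z)\le r}|\E[\rho_iK_{i,z}]-\pi_i|$ satisfy $\sum_i\beta_i\le6p^{-3r}\sqrt\delta$.
\end{proposition}

\begin{proof}
Let $W_i$ be the maximum of $|\ell(c)-1|$ over admissible closed paths at $i$ of length at most $2r$. By Lemma~\ref{lem:loops} and $p\le\frac12$,
\[
\E\sum_i\rho_iW_i\le\Big(\sum_{s=1}^{2r}4p^{-2s}\delta\Big)^{1/2}\le\tfrac52p^{-2r}\sqrt\delta .
\]
Let $\alpha,\alpha'$ be admissible paths from $i$ to $z$ of length at most $r$, and let $\bar\alpha$ be the reversal of $\alpha$. Both $\ell(\alpha)\ell(\bar\alpha)$ and $\ell(\alpha')\ell(\bar\alpha)$ lie in $[1-W_i,1+W_i]$. If $W_i<1$, it follows that
\[
\ell(\alpha')\ge\frac{1-W_i}{1+W_i}\,\ell(\alpha)\ge(1-2W_i)\,\ell(\alpha),
\]
and the outer inequality is trivial otherwise. Hence $0\le\ell(\alpha)-K_{i,z}\le2p^{-r}W_i$. Also, $\E[\rho_i\ell(\alpha)]-\pi_i=Z(\alpha)/P(\alpha)$. For each $i$, choose one such $\alpha$ ending at a maximising $z$. Since $|Z|$ sums to at most $2\delta$ over paths of any given length,
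\[
\sum_i\beta_i\le5p^{-3r}\sqrt\delta+2\delta\sum_{s=0}^rp^{-s}\le6p^{-3r}\sqrt\delta .\qedhere
\]
\end{proof}

\subsection{Ensembles from covering graphs}\label{sec:covers}

Let $P$ be the simple random walk on a finite connected graph $G$, and $\tilde P$ the simple random walk on a countable graph $\Gamma$. A \emph{covering map} $\Gamma\to G$ sends the neighbours of each vertex bijectively onto the neighbours of its image. Let $\tilde Q$ be a transition matrix supported on the edges of $\Gamma$, with a positive stationary distribution $\tilde\rho$, such that
\begin{equation}\label{eq:back}
\tilde Q_{x,y}\tilde Q_{y,x}=\tilde P_{x,y}\tilde P_{y,x}\qquad\text{for all }x,y.
\end{equation}
Put $\tilde\Delta=\sum_x\tilde\rho_x\|\tilde Q_{x,:}-\tilde P_{x,:}\|_1$.

\begin{lemma}\label{lem:cover}
Let $\phi\colon\Gamma\to G$ be a random covering map which is injective on a random set $\mathcal I$, and let $\zeta=\E\,\tilde\rho(\mathcal I^c)$. Let $L'$ be the law of $(\phi(\tilde X_t))$, where $\tilde X$ is a stationary $\tilde Q$-chain independent of $\phi$.
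\begin{enumerate}
\item[(a)] The ratio $\kappa(\alpha)=L'(\alpha)/L^P(\alpha)$ does not change when a backtrack is erased from an admissible path $\alpha$.
\item[(b)] There is an ensemble, supported on the edges of $G$, with $\Delta\ge\tilde\Delta-4\zeta$ and $\dtv(L_T,L'_T)\le2T\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A path $\alpha$ starting at $x_0$ has a unique lift $\alpha^x$ starting at each $x\in\phi^{-1}(x_0)$, and
\[
\pi_{x_0}\kappa(\alpha)=\E\sum_{x\in\phi^{-1}(x_0)}\tilde\rho_x\,\tilde Q(\alpha^x)/\tilde P(\alpha^x).
\]
Backtracks lift to backtracks, so the claim follows from \eqref{eq:back}.

(b) Fix $\phi$, and let $q_x$ be the image of $\tilde Q_{x,:}$ under $\phi$. Set $\rho_i=\tilde\rho(\phi^{-1}(i))$ and $Q_{i,:}=\rho_i^{-1}\sum_{x\in\phi^{-1}(i)}\tilde\rho_xq_x$. Then $\rho Q=\rho$. Of two distinct points in a fibre, at least one lies outside $\mathcal I$. Therefore
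\begin{equation}\label{eq:fibre}
\sum_x\tilde\rho_x\|q_x-Q_{\phi(x),:}\|_1
\le\sum_i\frac{2}{\rho_i}\sum_{\substack{x,y\in\phi^{-1}(i)\\x\ne y}}\tilde\rho_x\tilde\rho_y
\le4\tilde\rho(\mathcal I^c).
\end{equation}
As $\|q_x-P_{\phi(x),:}\|_1=\|\tilde Q_{x,:}-\tilde P_{x,:}\|_1$, averaging over $\phi$ gives the bound on $\Delta$. Next, start a $Q$-chain at $\phi(\tilde X_0)$, and couple its steps maximally with those of $\phi(\tilde X)$ while the two agree. By stationarity and \eqref{eq:fibre}, the first disagreement occurs at a given step with probability at most $2\tilde\rho(\mathcal I^c)$. Sum over the steps and average over $\phi$.
\end{proof}

\subsection{Proofs of main results}\label{sec:mainproofs}

\begin{proof}[Proof of Theorem~\ref{the:main}]
(i) The entries of $R$ are positive, $\pi R=\pi$, and
\begin{equation}\label{eq:res}
R=\lambda I+(1-\lambda)PR=\lambda I+(1-\lambda)RP .
\end{equation}
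Draw a pair of states $(a,z)$ with probability $\pi_a(R^2)_{a,z}$, and define
\[
\rho_i=\frac{R_{a,i}R_{i,z}}{(R^2)_{a,z}},
\qquad
Q_{i,j}=\frac{(1-\lambda)P_{i,j}R_{j,z}+\lambda1(i=z,\,j=a)}{R_{i,z}} .
\]
The first identity in \eqref{eq:res} shows that $Q$ is stochastic. The second gives
\[
\sum_iR_{a,i}R_{i,z}Q_{i,j}=\big((1-\lambda)(RP)_{a,j}+\lambda1(j=a)\big)R_{j,z}=R_{a,j}R_{j,z},
\]
so $\rho Q=\rho$. If we drop the restart term from $Q$, the product along $\alpha=(x_0,\dots,x_T)$ telescopes:
\[
L(\alpha)\ge(1-\lambda)^T\sum_{a,z}\pi_aR_{a,x_0}P(\alpha)R_{x_T,z}=(1-\lambda)^TL^P(\alpha).
\]
Thus $\dtv(L_T,L_T^P)\le\lambda T$. Finally, by the triangle inequality,
\[
\Delta=\sum_{a,z,i,j}\pi_aR_{a,i}\big|P_{i,j}(R_{j,z}-R_{i,z})-\lambda P_{i,j}R_{j,z}+\lambda1(i=z,\,j=a)\big|
\ge\Theta_P(\lambda)-2\lambda .
\]

(ii) Take an ensemble with $\dtv(L_T,L_T^P)\le\delta$, and let $\beta=\sum_i\beta_i$ be as in Proposition~\ref{pro:ends}. The matrix $R'=\lambda\sum_{t<r}(1-\lambda)^tP^t$ has row sums $1-\tau$, where $\tau=(1-\lambda)^r$. Define
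\[
Q'_{i,j}=\sum_zP_{i,j}R'_{j,z}K_{i,z},
\qquad
P'_{i,j}=\sum_zP_{i,j}R'_{i,z}K_{i,z},
\]
with sums over $\dist(i,z)\le r$. By definition, $P(\alpha)K_{i,z}\le Q(\alpha)$ for every path $\alpha$ from $i$ to $z$ of length at most $r$. Summing over paths shows that, for $t<r$,
\[
\sum_zP_{i,j}(P^t)_{j,z}K_{i,z}\le Q_{i,j}
\qquad\text{and}\qquad
\sum_z(P^t)_{i,z}K_{i,z}\le1 .
\]
Hence $Q'\le Q$ and $P'\le P$ entrywise. Since $\E[\rho_iK_{i,z}]\ge\pi_i-\beta_i$, both $\E\sum_{i,j}\rho_iQ'_{i,j}$ and $\E\sum_{i,j}\rho_iP'_{i,j}$ are at least $(1-\tau)(1-\beta)$. Consequently,
\[
\E\sum_i\rho_i\big(\|Q_{i,:}-Q'_{i,:}\|_1+\|P_{i,:}-P'_{i,:}\|_1\big)\le2\tau+2\beta .
\]
Since also $\E[\rho_iK_{i,z}]\le\pi_i+\beta_i$,
\[
\E\sum_i\rho_i\|Q'_{i,:}-P'_{i,:}\|_1
\le\sum_{i,j}(\pi_i+\beta_i)P_{i,j}\|R'_{j,:}-R'_{i,:}\|_1
\le\Theta_P(\lambda)+2\tau+2\beta .
\]
Adding these gives $\Delta\le\Theta_P(\lambda)+4\tau+4\beta$, which implies the claim.
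\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:four}]
(i) We first bound heterogeneity by irreversibility, assuming only $\dtv(L_2,L_2^P)\le\delta$. Let $Q^*$ be a stochastic matrix with $\rho_iQ^*_{i,j}=\rho_jQ_{j,i}$, and put $w_i=1-\sum_j(Q_{i,j}Q^*_{i,j})^{1/2}\ge0$. Summing over ordered pairs and using \eqref{eq:Z},
\begin{align*}
&\E\sum_{i\sim j}\rho_i(Q_{i,j}-P_{i,j})(Q^*_{i,j}-P_{i,j})\\
&\qquad=\sum_{i\sim j}\big(Z(j,i,j)-P_{i,j}Z(j,i)-P_{i,j}Z(i,j)+P_{i,j}^2Z(i)\big)\le4\delta .
\end{align*}
Also, $\sum_j(Q_{i,j}-Q^*_{i,j})^2\le4\sum_j\big(Q_{i,j}^{1/2}-(Q^*_{i,j})^{1/2}\big)^2=8w_i$. The inequality $x^2\le(x-y)^2+2xy$ then yields
\[
\E\sum_{i\sim j}\rho_i(Q_{i,j}-P_{i,j})^2\le8\delta+8\,\E\sum_i\rho_iw_i .
\]
Because $\|Q_{i,:}-P_{i,:}\|_1=2\sum_{j\sim i}(P_{i,j}-Q_{i,j})_+$ has at most $1/p$ terms, Cauchy--Schwarz gives
\begin{equation}\label{eq:irrev}
\Delta^2\le\frac{32}{p}\Big(\delta+\E\sum_i\rho_iw_i\Big).
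\end{equation}
For reversible chains $\rho_iw_i=0$, which proves the last statement of the theorem.

(ii) Now assume $\dtv(L_4,L_4^P)\le\delta$. Let
\[
g_i=\sqrt{\rho_i},\qquad u_i=g_iw_i,\qquad S_{i,j}=\sqrt{Q_{i,j}Q_{j,i}},\qquad A_{i,j}=\sqrt{P_{i,j}P_{j,i}} .
\]
Then $u=g-Sg$. For $i\sim j$ we have $A_{i,j}-S_{i,j}=A_{i,j}(1-\ell(j,i,j)^{1/2})$. So, entrywise,
\[
0\le u\le g-Ag+f,
\qquad\text{where }f_i=\sum_{j\sim i}A_{i,j}\,|\ell(j,i,j)-1|\,g_j .
\]
Since $\sum_jA_{i,j}^2\le1$, Cauchy--Schwarz and Lemma~\ref{lem:loops} with $s=2$ give $\E\|f\|_2^2\le4p^{-4}\delta$.

By reversibility, $A_{i,j}=(\pi_i/\pi_j)^{1/2}P_{i,j}$. Thus $A$ has spectral norm one, and $A^t$ has the same diagonal as $P^t$. Applying the nonnegative symmetric matrix $V=\sum_{t<k}A^t$ gives
\[
0\le Vu\le g-A^kg+Vf\le g+Vf .
\]
Hence $\|Vu\|_2\le1+k\|f\|_2$. Keeping only diagonal terms, we also have $\|Vu\|_2^2=u^\top V^2u\ge B_k\|u\|_2^2$. Therefore
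\[
\E\sum_i\rho_iw_i=\E\,g^\top u\le\E\|u\|_2\le\frac{1+2kp^{-2}\sqrt\delta}{\sqrt{B_k}},
\]
and \eqref{eq:bubble} follows from \eqref{eq:irrev}.

(iii) The unit vector $\sqrt\pi$ satisfies $V\sqrt\pi=k\sqrt\pi$, so $(V^2)_{i,i}\ge k^2\pi_i$. Letting $k\to\infty$ in \eqref{eq:bubble} gives $\cH_P(4,\delta)^2\le96p^{-3}(\delta/\pi_{\min})^{1/2}$, which implies \eqref{eq:pimin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:conf}]
(i) Let $\hat L^0_T$ be the empirical distribution before corruption, and put $N=|\Omega|p^{-T}$. Let $Y$ be the maximum of $(\hat L_T^0-L_T)(\mathcal A)$ over sets $\mathcal A$ of at most $N$ paths. Independence of the rows gives $\E\|\hat L_T^0-L_T\|_2^2\le1/M$, so $\E Y\le\sqrt{N/M}$. Changing one row changes $Y$ by at most $1/M$. By McDiarmid's inequality, $Y\le\sqrt{N/M}+\sqrt{\log(1/\varepsilon)/(2M)}$ with probability at least $1-\varepsilon$.

For any $p$-elliptic $P$, the set $\mathcal A=\{L_T^P>L_T\}$ consists of admissible paths, and so has at most $N$ elements. Hence
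\[
\dtv(L_T,L_T^P)=(L_T^P-L_T)(\mathcal A)\le\dtv(L_T^P,\hat L_T)+M_1/M+Y\le\hat\delta .
\]

(ii) Choose an ensemble with $\dtv(L_T,L_T^P)\le\delta$ and $\Delta\ge\cH_P(T,\delta)-s/2$, and draw the $M$ chains independently from it. By Hoeffding's inequality, $\Delta(P)\ge\cH_P(T,\delta)-s$ except with probability $e^{-Ms^2/8}$.

Unconditionally, the rows are independent with law $L_T$. Couple each row maximally with a path of law $L_T^P$. The adversary substitutes the coupled paths if at most $M_1$ of them differ from the rows, and does nothing otherwise. By the Chernoff bound, this fails with probability at most $e^{-\delta M/3}$ when $M_1\ge2\delta M$. When $M_1=0$ it fails with probability at most $\delta M$. Outside these events and the event $\{U<\Delta(P)\}$, the statistic $U$ evaluated on the coupled clean matrix is at least $\cH_P(T,\delta)-s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:speed}]
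Write $\bar\Theta(\lambda)=\limsup_\nu\Theta_P(\lambda)$. Theorem~\ref{the:main}(i) gives $\cH^*(T)\ge\limsup_{\lambda\downarrow0}\bar\Theta(\lambda)$ for every $T$. Part (ii) gives $\cH^*(4r)\le\bar\Theta(\lambda)+4e^{-\lambda r}$, so that $\lim_T\cH^*(T)\le\inf_\lambda\bar\Theta(\lambda)$. Thus $\theta$ exists and equals $\lim_T\cH^*(T)$. The comparison with $v$ follows from Lemma~\ref{lem:speed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:rrg}]
Put $b=d-1$, and fix a graph $G$ and a time $t_0$ as in Lemma~\ref{lem:rrg}. Each chain of our ensemble will drift around its own long cycle in $G$.

(i) \emph{The covering chain.} Let $\Lambda=2(T+t_0+2)$. Let $\Gamma$ be the $d$-regular graph formed by attaching infinite trees to an oriented cycle of length $\Lambda$. The \emph{depth} of a vertex is its distance from the cycle. Every cycle vertex points to its successor, and every other vertex points to its neighbour of smaller depth. Let $\tilde Q$ follow the pointer with probability $b/d$, and move to each other neighbour with probability $1/(bd)$.

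Each edge carries exactly one pointer, so \eqref{eq:back} holds, and $\tilde\Delta=2(d-2)/d$. The weights $b^{-2\,\mathrm{depth}(x)}$ satisfy detailed balance on tree edges and are constant on the cycle, so they are stationary. There are $\Lambda b^s$ vertices of depth at most $s$. Hence the weights normalise to a distribution $\tilde\rho$ that gives mass at most $b^{-s}$ to depth $s$.

A nonbacktracking path of length $s\ge1$ follows pointers for some number $j$ of steps, and then moves against them. From any vertex, the chain therefore makes no backtrack in $s$ steps with probability
\begin{equation}\label{eq:nb}
d^{-s}\Big(1+\sum_{j=1}^{s-1}(b-1)b^{j-1}+b^s\Big)=(b/d)^{s-1}.
\end{equation}

(ii) \emph{The covering map.} Map the cycle to a uniformly random closed path of length $\Lambda$ in $G$ that is cyclically nonbacktracking. Extend this outwards to a covering map $\phi$, choosing the bijection at each vertex uniformly.

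Let $J$ be the transition matrix of the nonbacktracking walk on the directed edges of $G$. An arc of $k\le\Lambda/2+2$ cycle edges is mapped to a given nonbacktracking path, with first edge $e$ and last edge $f$, with probability
\[
\frac{b^{-(k-1)}(J^{\Lambda-k+1})_{f,e}}{\operatorname{tr}J^\Lambda}=\frac{1\pm3/n}{ndb^{k-1}} ,
\]
by Lemma~\ref{lem:rrg}(a). Consider the tree formed by such an arc and the trees attached to its interior vertices. If the image of the arc were exactly uniform, this tree would be mapped by a uniformly random locally injective homomorphism. Every nonbacktracking path in $\Gamma$ with at most $\Lambda/2$ cycle edges lies in such a tree. We conclude:
\begin{itemize}
\item[$(*)$] the image of any such path has density $1\pm3/n$ with respect to the uniform distribution on nonbacktracking paths of the same length in $G$.
\end{itemize}
There are $ndb^{s-1}$ nonbacktracking paths of length $s\ge1$ in $G$. By $(*)$ and \eqref{eq:nb}, each of them has $L'(\alpha)=(1\pm3/n)/(nd^s)$ when $s\le T$. The same holds for $s=0$. By Lemma~\ref{lem:cover}(a), $\kappa=1\pm3/n$ on all admissible paths of length $T$. Hence $\dtv(L'_T,L_T^P)\le3/n$.

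(iii) \emph{Injectivity.} Let $\mathcal I$ be the set of vertices $x$ such that no other vertex of equal or smaller depth has the same image. Then $\phi$ is injective on $\mathcal I$. Applying $(*)$ to a shortest path between $x\ne y$, and using Lemma~\ref{lem:rrg}(b), we get $\pr(\phi(x)=\phi(y))\le C(\log n)^7/n$. Therefore
\[
\zeta\le\sum_{s\ge0}b^{-s}\min\Big\{1,\ \frac{C\Lambda b^s(\log n)^7}{n}\Big\}
=O\Big(\frac{T(\log n)^{10}}{n}\Big),
\]
uniformly in $T$. Lemma~\ref{lem:cover}(b) now proves \eqref{eq:rrg} for large $n$.

(iv) \emph{The matching upper bound.} Let $G$ be any connected $d$-regular graph, and suppose that $\dtv(L_4,L_4^P)\le\delta$ with $0<\delta\le\frac1{16}$. Call a state $i$ \emph{defective} if $\ell(i,j,i)<1-\delta^{1/4}$ for some $j\sim i$. By Lemma~\ref{lem:loops}, the defective states have expected $\rho$-mass at most $4d^4\sqrt\delta$. From any other state, $Q$ moves to each neighbour with probability at least $1/(2d^2)$. By stationarity, the states at distance $s$ from the defective set thus have expected mass at most $(2d^2)^s\,4d^4\sqrt\delta$.

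Define $m_0=0$ and $m_{k+1}=(1-\delta^{1/4})/(d^2(1-bm_k))$. These numbers lie in $[0,1/(bd)]$. If $i$ is at distance at least $k$ from the defective set, then $Q_{i,j}\ge m_k$ for all $j\sim i$. Indeed, the claim for $k$ at $j$ gives $Q_{j,i}\le1-bm_k$, and hence the claim for $k+1$ at $i$.

Let $o_i$ be the probability that $Q$ moves from $i$ to a non-neighbour, so that $\E\sum_i\rho_io_i\le\delta$. Some neighbour of $i$ receives probability at least $(1-o_i)/d$. For $i$ at distance at least $k$ from the defective set, it follows that
\[
\|Q_{i,:}-P_{i,:}\|_1=2\sum_{j\sim i}(1/d-Q_{i,j})_+\le2b(1/d-m_k)+2o_i/d .
\]
Let first $\delta\to0$ and then $k\to\infty$. Then $m_k$ tends to the smaller root $1/(bd)$ of $d^2m(1-bm)=1$. Therefore $\limsup_{\delta\downarrow0}\sup_G\cH_P(4,\delta)\le2(d-2)/d$. Together with \eqref{eq:rrg}, this settles the case $a<1$. The case $a>1$ follows from \eqref{eq:pimin}.
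\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:dim}]
Let $\Gamma$ be the infinite subdivided lattice, defined with $\mathbb Z$ in place of $\mathbb Z/n\mathbb Z$. It covers every torus. It is quasi-transitive with polynomial growth of degree $D$, so $(\tilde P^{2t})_{x,x}\asymp t^{-D/2}$ uniformly in $x$ \cite[Section~14]{Woess}. It is also bipartite.

(i) Let $D\le4$. Return probabilities on the torus are at least those on $\Gamma$. Hence $B_k\ge c\sum_{1\le t<k/2}t^{1-D/2}\to\infty$ uniformly in $n$. Letting $n\to\infty$, $\delta\to0$ and $k\to\infty$ in \eqref{eq:bubble}, in this order, gives $\cH^*(4)=0$.

(ii) Let $D\ge5$. Then $\sum_t(t+1)(\tilde P^t)_{x,x}<\infty$. Thus $\tilde P$ is transient and its Green function is square-summable in either argument. We use this to build a positive recurrent chain satisfying \eqref{eq:back}, in analogy with zero-energy bound states of Schr\"odinger operators \cite{KS}.

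Fix adjacent vertices $a,a'$ of degree two. For $\sigma>0$, obtain $\tilde P_\sigma$ from $\tilde P$ by multiplying the $(a,a')$ entry by $\sigma$ and the $(a',a)$ entry by $1/\sigma$. The total $\tilde P_\sigma$-weights of first-return paths to $\{a,a'\}$ form a matrix
\[
F_\sigma=\begin{pmatrix}f_1&f_3+\sigma/2\\ f_3+1/(2\sigma)&f_2\end{pmatrix},
\]
where $f_1,f_2,f_3$ do not depend on $\sigma$. Here $f_3>0$, because the edge $aa'$ lies on a cycle. The Perron root of $F_\sigma$ is below one at $\sigma=1$ by transience, and tends to infinity with $\sigma$. Choose $\sigma$ so that it equals one. Then $F_{1/\sigma}=F_\sigma^\top$ has Perron root one as well.

Extend the positive right eigenvector $h$ of $F_\sigma$ to $\Gamma$ by letting $h_x$ be the expected value of $h$ at the first visit of the $\tilde P$-walk from $x$ to $\{a,a'\}$, counting zero if there is no visit. Define $h^*$ from $F_{1/\sigma}$ in the same way. Both functions are positive and square-summable, and they satisfy $\tilde P_\sigma h=h$ and $\tilde P_{1/\sigma}h^*=h^*$. Put
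\[
\tilde Q_{x,y}=\tilde P_\sigma(x,y)\,h_y/h_x,
\qquad
\tilde\rho_x\propto\deg(x)\,h_xh^*_x .
\]
Then $\tilde Q$ is stochastic and satisfies \eqref{eq:back}. The weights $\tilde\rho_x$ are summable, and they are stationary because $\deg(x)\tilde P_\sigma(x,y)=\deg(y)\tilde P_{1/\sigma}(y,x)$. Since $\tilde P$ is transient, $\tilde Q\ne\tilde P$. So $\tilde\Delta$ is a positive number independent of $n$.

(iii) Consider the automorphism group of the torus generated by zero-sum translations, coordinate permutations, and $x\mapsto e_1-x$. It is transitive on the vertices of degree $D+1$, and the stabiliser of such a vertex permutes the incident edges in all possible ways. Let $\phi$ be reduction modulo $n$, followed by a uniformly random element of this group. It is injective on any fixed finite set for large $n$, so we may take $\zeta\to0$. By Lemma~\ref{lem:cover}(b), it remains to prove that $\kappa=1$ on admissible paths of length at most $l$.

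The function $\kappa$ is invariant under the group and under erasing backtracks. Since $L'$ is stationary and $P$ is reversible, for $\alpha=(x_0,\dots,x_s)$ we have
\begin{equation}\label{eq:harm}
\kappa(\alpha)=\sum_yP_{x_s,y}\,\kappa(x_0,\dots,x_s,y)=\sum_yP_{x_0,y}\,\kappa(y,x_0,\dots,x_s).
\end{equation}
Label the vertices of a subdivided edge by $0,\dots,l$, and let $\kappa[x,y]$ be the value on the direct path from $x$ to $y$. By \eqref{eq:harm}, $\kappa[x,y]$ is affine in each variable. Symmetry at vertex $0$ and \eqref{eq:harm} give $\kappa[0,1]=\kappa[0,0]$, so $\kappa[0,\cdot]$ is constant. Likewise $\kappa[l,\cdot]$ is constant, and $\kappa[l,l]=\kappa[0,0]$ by transitivity. Hence $\kappa[x,y]$ is the same constant on every subdivided edge. This constant is one, because $L'$ and $L^P$ both give total mass one to paths of length zero.

Finally we induct on the length. Let $\alpha$ be nonbacktracking of length $1\le s<l$, and suppose that $\kappa=1$ on paths of length at most $s$. The backtracking extension of $\alpha$ has $\kappa=1$. Its nonbacktracking extensions share one value of $\kappa$. Indeed, either there is only one, or $\alpha$ lies in a single subdivided edge and ends at its endpoint, whose stabiliser permutes them while fixing $\alpha$. By \eqref{eq:harm} the shared value is one. Thus $L'_T=L_T^P$, and $\cH^*(T)\ge\tilde\Delta>0$.
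\end{proof}

\subsection{Auxiliary technical results}\label{sec:aux}

The first lemma is a finite-state version of known comparisons between speed, entropy and total variation; see \cite{EK,BenCur,BDKY}.

\begin{lemma}\label{lem:speed}
Every $p$-elliptic $P$ satisfies
\[
2v_P(\lambda)\le\Theta_P(\lambda)\le2\lambda+\sqrt{2(v_P(\lambda)+\lambda)\log(2/p)} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:res}, $\lambda(R-I)=(1-\lambda)(P-I)R$. Symmetrising with the help of reversibility gives
\[
v_P(\lambda)=\frac{1-\lambda}{2}\sum_{i,j,z}\pi_iP_{i,j}(R_{j,z}-R_{i,z})\big(\dist(i,z)-\dist(j,z)\big)\le\tfrac12\Theta_P(\lambda).
\]
For a stochastic matrix $S$, let $H(S)$ be the $\pi$-average of the Shannon entropies of its rows. By \eqref{eq:res} and the inequalities of Pinsker and Jensen,
\begin{align*}
\Theta_P(\lambda)&\le2\lambda+(1-\lambda)\sum_{i,j}\pi_iP_{i,j}\|R_{j,:}-(PR)_{i,:}\|_1\\
&\le2\lambda+(1-\lambda)\sqrt{2(H(PR)-H(R))}.
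\end{align*}
Concavity of entropy gives $H(R)\ge(1-\lambda)H(PR)$, so $\Theta_P(\lambda)\le2\lambda+\sqrt{2\lambda H(R)}$. For each $i$, the weights $\frac12(p/2)^{\dist(i,z)}$ sum to at most one. Gibbs' inequality then yields $\lambda H(R)\le\lambda\log2+v_P(\lambda)\log(2/p)$.
\end{proof}

\begin{lemma}\label{lem:rrg}
For fixed $d\ge3$ there is an integer $t_0=O(\log^2n)$ such that, with probability tending to one, a uniformly random $d$-regular graph has the following properties.
\begin{enumerate}
\item[(a)] The nonbacktracking transition matrix satisfies $(J^t)_{e,f}=(1\pm1/n)/(nd)$ for all $t\ge t_0$ and all directed edges $e,f$.
\item[(b)] For every $t\ge1$, the fraction $\omega_t$ of nonbacktracking paths of length $t$ that are closed is at most $C(\log n)^7/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Theorem~2]{LS}, the worst-case total variation mixing time of $J$ is $\log_{d-1}(dn)+O(1)$ with probability tending to one. After $k$ mixing times, the distance to the uniform distribution is at most $2^{-k}$ \cite[Section~4.5]{LP}. Taking $k=\lceil\log_2(n^2d)\rceil$ proves (a). It also gives $\omega_t\le2/n$ for $t>t_0$.

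For $t\le t_0$, expose the configuration model along a random nonbacktracking path. Until the path first revisits a vertex, each step does so with probability at most $dt/(nd-2t)$. Hence $\E\omega_t\le2t^2/n$ for large $n$. By Markov's inequality, $\sum_{t\le t_0}\omega_t\le t_0^3(\log n)/n$ with probability tending to one. The configuration model is simple with probability bounded away from zero, and is uniform on that event, so (b) follows.
\end{proof}

\end{document}
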